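# The Kalman Filter of a Random Latent Auto-Regressive Bandit Has Memory $k^{(1+\sqrt5)/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent auto-regressive (AR) bandit, a learner imitates the Kalman filter by regressing on the last $s$ rounds. Existing guarantees express the required $s$ through the spectral radius $\rho$ of the filter, and treat $\rho$ as a given constant. We determine it in a typical environment, whose $k$ AR coefficients are uniform on the stability region. For fixed noise variances, with probability tending to one,
$$\frac1{1-\rho}=k^{\varphi+o(1)},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
The best predictor based on $s=k^x$ measurements has excess squared error $k^{1-x+o(1)}$ for $0<x\le1$ and $k^{1-x^2+o(1)}$ for $1\le x<\varphi$. For $x>\varphi$ the error is smaller than every power of $k$. We also find how the memory exponent changes with the signal-to-noise ratio, and we derive the window that best balances bias against variance.

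## 1 Introduction

Trella et al. (2024) study bandits whose mean rewards are driven by a hidden AR process of order $k$. Their algorithm, LARL, replaces the steady-state Kalman filter with a linear function of the last $s$ rounds. This creates a bias governed by the matrix power $(\Gamma-\Gamma KC)^s$. They draw the AR coefficients at random in their experiments, and they leave open how $s$ should depend on $k$, the horizon and the noise variances.

These choices suggest a question: **how far back does the Kalman filter of a random AR($k$) environment look?** One might guess $k$ steps, since $k$ exact observations determine the state. With any fixed amount of reward noise, the answer is polynomially larger, and its exponent is the golden ratio.

**Contributions.** We determine the memory of the filter and the decay of the bias up to factors $k^{o(1)}$, with matching upper and lower bounds (Theorem 4.4). For the two-armed environment of Trella et al., we deduce the regret of a least-squares rule trained on $T=k^\tau$ independent windows (Corollary 5.1). The best window has exponent $\min\{\varphi,(\sqrt{4\tau+5}-1)/2\}$. When $1<\tau<2\varphi$, the usual choice $s\approx\log T/(1-\rho)$ is therefore too long by a power of $k$.

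## 2 Related Works

### 2.1 Finite Windows for Kalman Filters

Kozdoba et al. (2019) and Tsiamis and Pappas (2023) use exponential forgetting to approximate a Kalman filter by a finite regression. Gornet et al. (2022) and Trella et al. (2024) apply this reduction to bandits. A recent preprint (arXiv:2612.21956) also proves exponential convergence of short-context Kalman prediction. Shibata (1980) analyzes the balance between truncation bias and estimation variance for a fixed process. In these works the forgetting rate is a parameter of the system. We know of no earlier determination of its typical dependence on the order.

### 2.2 Random Stable Polynomials

Jones (1987) showed that uniform stable coefficients have independent partial autocorrelations. Sinclair and Yattselev (2015) study root statistics for ensembles that have this law as a limiting case. The poles of the filter, however, are the roots of a different polynomial, obtained by spectral factorization.

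Our tools come from the study of random characteristic polynomials as log-correlated fields (Fyodorov et al., 2012; Arguin et al., 2017). We use Prüfer phases as in Killip and Stoiciu (2009), Chhaibi et al. (2018) and Lambert and Najnudel (2024), and a truncated second moment in the manner of Berestycki (2017). The results on large and small values in that literature do not locate the points we need, where the polynomial has ordinary size and an exceptionally large derivative.

## 3 Problem Setting

### 3.1 Notation

Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. We write $X\doteq Y$ if $\log(X/Y)/\log k\to0$ in probability. Constants in $O(\cdot)$ and $\lesssim$ may depend on fixed exponents. Window lengths and sample sizes are rounded down. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to normalized measure on the unit circle. The symbols $\mathbb P,\mathbb E$ refer to the draw of $\gamma$, and $\mathbb E_\gamma$ to the process given $\gamma$.

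### 3.2 Random Latent Auto-regressive Bandits

**Definition 3.1.** Let $\mathcal S_k$ be the set of $\gamma\in\mathbb R^k$ for which $F(w)=1-\sum_{j=1}^k\gamma_jw^j$ has no zero in the closed unit disc. Draw $\gamma$ uniformly from $\mathcal S_k$. The latent state is the stationary process
$$z_t=\sum_{j=1}^k\gamma_jz_{t-j}+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_z^2).$$
Action $a$ pays $\mu_a+\beta_ay_t$, where $\beta_a\ne0$, $y_t=z_t+v_t$ and $v_t\sim\mathcal N(0,\sigma_r^2)$. All noise variables are independent.

This is the model of Trella et al. with $\gamma_0=0$. The law of $\gamma$ results from sampling uniformly in a large box and rejecting unstable draws. We impose stability directly, because their condition $|\sum_j\gamma_j|<1$ does not imply it: take $\gamma=(2,-2)$.

Let $\Gamma$ be the companion matrix, $C=e_1^\top$, $K$ the steady-state Kalman gain, and $\tilde z_t$ the predicted state vector. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\bar\Gamma=\Gamma-\Gamma KC$, and set
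$$\rho=\max_i|\lambda_i|,\qquad N(\delta)=\#\{i:|\lambda_i|>1-\delta\}.$$
The bias term of LARL is $b_t(a,s)=\beta_aC\bar\Gamma^s\tilde z_{t-s}$. Let $V_s$ be the variance of $y_t$ given $\gamma$ and the previous $s$ measurements, for $0\le s\le\infty$. Define
$$B(s)=\mathbb E_\gamma[b_t(a,s)^2]/\beta_a^2,\qquad D(s)=V_s/V_\infty-1.$$
Thus $B(s)$ measures the truncated filter, and $D(s)$ measures the best predictor based on $s$ measurements.

### 3.3 Assumptions

We rescale so that $\sigma_r=1$, and write $\sigma$ for the resulting $\sigma_z$.

**Assumption 3.2.** (Noise Ratio) $\sigma=k^{-\nu+o(1)}$ for a fixed $\nu\in(-1,1)$.

Fixed noise variances correspond to $\nu=0$. We call $\gamma$ *regular* if $\|F\|_\infty\le k^2$ and $V_0\le k^4$. This holds w.h.p. by Lemma B.3.

### 3.4 Connecting the Filter With a Random Polynomial

**Lemma 3.3.** (Spectral Form) Let $Q(w)=\sqrt{V_\infty}\prod_i(1-\lambda_iw)$ and $H=F/Q=\sum_{j\ge0}H_jw^j$. Then
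$$Q(w)Q(1/w)=\sigma^2+F(w)F(1/w),\tag{1}$$
$$V_s=\min\{\|A/H\|_2^2:\ A\text{ a real polynomial},\ \deg A\le s,\ A(0)=1\},\tag{2}$$
$$b_t(a,s)=-\beta_aQ(0)\sum_{j>s}H_jy_{t-j},\qquad \sum_{j>s}H_j^2\le D(s)\le B(s).\tag{3}$$

*Proof.* See Appendix A.1.

The partial autocorrelations $\alpha_1,\dots,\alpha_k$ of $z$ generate $F=F_k$ through the Levinson recursion
$$F_0=1,\qquad F_j(w)=F_{j-1}(w)-\alpha_jw^jF_{j-1}(1/w).\tag{4}$$

**Lemma 3.4.** (Jones, 1987) The $\alpha_j$ are independent, with densities on $(-1,1)$ proportional to $(1-\alpha)^{\lfloor j/2\rfloor}(1+\alpha)^{\lfloor(j-1)/2\rfloor}$. The integral of this function is $\operatorname{vol}\mathcal S_j/\operatorname{vol}\mathcal S_{j-1}$, which is of order $j^{-1/2}$.

Indeed, this function is the Jacobian of step $j$ of (4). It follows that
$$\mathbb E\alpha_j=-\frac{\mathbb I[j\text{ even}]}{j+1},\qquad \mathbb E\alpha_j^2=\frac1j+O(j^{-2}),\qquad \mathbb E|\alpha_j|^p\lesssim j^{-p/2}.\tag{5}$$

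## 4 Memory of the Kalman Filter

On the circle, $|H|^2=|F|^2/(\sigma^2+|F|^2)$. The filter therefore has a dip wherever $|F|$ falls below $\sigma$. A window of length $s$ cannot resolve dips much narrower than $1/s$.

The following count is only a heuristic, but it explains the exponent when $\nu=0$. About $k^{1-d^2}$ zeros of $F$ have derivative of size $k^{1+d}$. Each lies within $k^{-1-d}$ of the circle with chance $k^{-d}$, and then creates a dip of that width. Such dips should exist exactly when $d^2+d<1$, that is, when $1+d<\varphi$.

### 4.1 Narrow Dips and Slow Poles

The first lemma is deterministic.

**Lemma 4.1.** (From Dips and Poles to Bias) Let $\gamma$ be regular and $k$ large.

1. For $|w|=1$ and $r>0$, $\#\{i:|\lambda_i-w|\le r\}\lesssim\log k+kr$.
2. For $k^{-2}\le\delta\le k^{-1}$ and $s\ge2k$,
$$\sqrt{1+D(s)}\le(1-\delta)^{-N(\delta)/2}+k^{O(1)}e^{-s\delta/6}.$$
If $N(\delta)=0$, then also $B(s)\le k^{O(1)}e^{-s\delta/6}$.
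3. For fixed $x>1$ and $\eta>0$, with $s=k^x$,
$$D(s)\gtrsim\operatorname{Leb}\{\theta\in[0,2\pi]:|F(e^{i\theta})|\le\sigma,\ |F'(e^{i\theta})|\ge k^\eta s\sigma\}.$$

*Proof.* See Appendix A.2.

**Lemma 4.2.** (Narrow Dips Exist) Fix $h\ge0$ and $d,\eta>0$ with $h^2+d<1$. W.h.p.,
$$\operatorname{Leb}\{\theta\in[1,2]:|F(e^{i\theta})|\le k^{h-d+\eta},\ |F'(e^{i\theta})|\ge k^{1+h-\eta}\}\ge k^{-h^2-2d-\eta}.$$

*Proof.* See Appendix A.3.

**Lemma 4.3.** (Slow Poles Are Few) Fix $d,\eta>0$ with $h:=d-\nu\in[0,1)$. W.h.p.,
$$N(k^{-1-d})\le k^{1-d-h^2+\eta}.$$

*Proof.* See Appendix A.4.

### 4.2 Memory and Bias

**Theorem 4.4.** Under Assumption 3.2, let
$$x_*=\nu+\frac{1+\sqrt{5-4\nu}}2.$$

1. $1-\rho\doteq k^{-x_*}$.
2. If $1+\max(\nu,0)<x<x_*$, then $D(k^x)\doteq k^{-(x-1-\nu)^2-2(x-1)}$.
3. If $x>x_*$, then w.h.p. $D(k^x)\le B(k^x)\le\exp(-k^{(x-x_*)/2})$.

For $\nu=0$, we have $x_*=\varphi$, and the exponent in part 2 is $1-x^2$.

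*Proof.* See Appendix A.5.

Since $B\ge D$, the bias of LARL has a sharp threshold at $x_*$. It is at least a negative power of $k$ below the threshold, and smaller than every such power above it. As $\nu$ increases from $-1$ to $1$, the threshold increases from $1$ to $2$.

## 5 Choosing the Window

Consider the experimental setting of Trella et al.: two actions with $\mu_a=0$ and $\beta_a=\pm1$, and fixed $\sigma$. Both actions reveal $y_t$, so acting on the sign of the Kalman prediction is optimal. The *excess regret* of a rule is its expected dynamic regret per round, given $\gamma$ and any training data, minus that of the Kalman rule.

**Corollary 5.1.** In this setting:

1. The dynamic oracle's mean reward is $\doteq k^{1/2}$. The Kalman rule's dynamic regret per round is $\doteq k^{-1/2}$.
2. $D(k^x)\doteq k^{1-x}$ for $0<x\le1$, and $D(k^x)\doteq k^{1-x^2}$ for $1\le x<\varphi$.
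3. Let $T=k^\tau$ and $s=k^x$, with $\tau>1$, $0<x<\tau$ and $x\ne\varphi$. Regress $y_t$ on $y_{t-s},\dots,y_{t-1}$ by least squares, using $T$ independent windows from the same environment. Acting on the sign of the fitted prediction has excess regret
$$\doteq k^{-1/2}\big(D(s)+s/T\big).$$
For $\tau<2\varphi$, the exponent is uniquely minimized at $x=(\sqrt{4\tau+5}-1)/2$. For $\tau\ge2\varphi$, its infimum is approached as $x\downarrow\varphi$.

*Proof.* See Appendix A.6.

For example, with $T=k^2$ the best window is about $k^{1.303}$. A window just beyond the filter's memory increases the excess regret by a factor of about $k^{0.315}$.

## 6 Conclusion and Future Work

In a typical latent AR environment, reward noise raises the memory of the optimal predictor from $k$ to $k^{\varphi+o(1)}$. This memory comes from a small number of narrow spectral features. Least squares benefits from resolving all of them only when it has about $k^{2\varphi}$ samples.

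### 6.1 Future Work

Corollary 5.1 uses independent training windows. It is not a regret bound for LARL's adaptive, per-action regression along one trajectory, which remains to be analyzed. Below the threshold we have only a lower bound on $B(s)$. Our results are also asymptotic, and finding the $k^{o(1)}$ factors would show how well they describe moderate orders.

## A Proofs

Appendix B defines the Prüfer phases $\psi_j$ and proves the estimates on them used here. It does not depend on this appendix.

### A.1 Proof of Lemma 3.3

The spectral density of $y$ is $1+\sigma^2/|F|^2$. The steady-state filter has $\rho<1$, and its innovations are white with variance $V_\infty$ (Anderson and Moore, 1979). By the matrix determinant lemma, the transfer function from $y$ to the innovations is
$$1-\sum_{j\ge1}C\bar\Gamma^{j-1}\Gamma K\,w^j=\frac{\det(I-w\Gamma)}{\det(I-w\bar\Gamma)}=Q(0)H(w).$$
Hence the spectral density equals $|H|^{-2}$. This gives (1), (2), the formula for $b_t$, and $\|H\|_\infty\le1$.

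For the minimizer $A$ in (2), the analytic function $A/(Q(0)H)$ equals $1$ at the origin. Therefore
$$D(s)=\|A/(Q(0)H)-1\|_2^2\ge\|A/Q(0)-H\|_2^2\ge\sum_{j>s}H_j^2.$$
Finally, the truncated filter uses $s$ measurements and has squared error $V_\infty+B(s)$. Since $V_\infty\ge1$, we get $D(s)\le B(s)$. ∎

### A.2 Proof of Lemma 4.1

By (1), $1/k\le|Q|\le2k^2$ on the circle. A polynomial $A$ of degree at most $k$ satisfies $|A(w)|\le\|A\|_\infty\max(1,|w|)^k$. We also use
$$|1-r\zeta|^2-r|1-\zeta|^2=(1-r)(1-r|\zeta|^2)\ge0\qquad(0\le r\le1,\ |\zeta|\le1).\tag{6}$$

**Part 1.** We may assume $r\le1/2$. Each counted eigenvalue gives a zero $1/\lambda_i$ of $Q$ within $2r$ of $\bar w$. Jensen's formula on the disc of radius $4r$ bounds their number by $\log_2(2k^3(1+4r)^k)$.

**Part 2.** Form $\tilde Q$ from $Q$ by replacing each $\lambda_i$ of modulus greater than $1-\delta$ with $(1-\delta)\lambda_i$. This polynomial is real and has no zero in the disc of radius $1+\delta/2$. By (6),
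$$\|Q/\tilde Q\|_\infty\le(1-\delta)^{-N(\delta)/2}.$$

For $|w|=1$, compare the factors of $\tilde Q((1+\delta/2)w)$ with those of $Q(w)$. By (6), the modified factors together lose at most $(1-\delta)^{k/2}\ge1/2$. An unmodified factor has $|1-\lambda_iw|\ge\delta$, and so
$$|1-\lambda_i(1+\delta/2)w|\ge|1-\lambda_iw|\exp\big(-\delta/|1-\lambda_iw|\big).$$
Grouping the distances dyadically and using part 1,
$$\sum_{\text{unmodified}}\frac{\delta}{|1-\lambda_iw|}\lesssim\sum_{0\le l\le\log_2(2/\delta)}2^{-l}(\log k+k2^l\delta)\lesssim\log k.$$
Thus $1/|\tilde Q|\le k^{O(1)}$ at radius $1+\delta/2$. By Cauchy's estimate, the $n$th Taylor coefficient of $1/\tilde Q$ is at most $k^{O(1)}e^{-n\delta/3}$ in modulus.

Let $q$ be the Taylor polynomial of $1/\tilde Q$ of degree $s-k$. Taking $A=Q(0)Fq$ in (2) gives
$$\sqrt{1+D(s)}\le\|Qq\|_2\le\|Q/\tilde Q\|_\infty+k^{O(1)}e^{-s\delta/6}.$$
If $N(\delta)=0$, then $\tilde Q=Q$, and $|H_n|\le k^{O(1)}e^{-n\delta/3}$ in the same way. The bound on $B(s)$ follows from (3) and $V_0\le k^4$.

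**Part 3.** Let $E$ be the set in the statement. Let $q$ be the de la Vallée Poussin mean of $H$ whose multiplier is $1$ up to frequency $s$ and decreases linearly to $0$ at $2s$. Then $\|q\|_\infty\le3$, and $\|q-H\|_2^2\le D(s)$ by (3). Divide the circle into $1000s$ equal arcs. By Bernstein's inequality, $|q|$ varies by less than $0.04$ on each.

Suppose an arc $J$ contains $\theta_0\in E$. Let $P$ be the degree-$m$ Taylor polynomial of $\theta\mapsto F(e^{i\theta})$ at $\theta_0$. Bernstein's inequality bounds its error on $J$ by $k^2(k/s)^{m+1}$. This is at most $\sigma$ for a fixed $m=m(x)$.

The Markov and Remez inequalities give a constant $c_m>0$ such that
$$|P|\ge c_m|J|\,|P'(\theta_0)|\gtrsim k^\eta\sigma$$
on at least half of $J$. To apply them, rotate $P$ so that $P'(\theta_0)$ is real and take its real part.

On that half of $J$ we have $|F|\ge3\sigma$, so $|H|\ge3/\sqrt{10}$. On $E\cap J$ we have $|H|\le1/\sqrt2$. These values differ by more than $0.24$. Hence $|q-H|\ge0.1$ throughout one of the two sets, and
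$$\int_J|q-H|^2\,d\theta\ge\tfrac1{200}\operatorname{Leb}(E\cap J).$$
Summing over the arcs proves the claim. ∎

### A.3 Proof of Lemma 4.2

We look for angles at which $|F_j|$ first grows and then falls steeply as $j$ increases.

**Step 1: construction.** Assume without loss of generality that $\eta<1$. Set
$$\kappa=1-h^2-d,\quad u=\frac d{2+2h},\quad \epsilon=\frac{\min(d,\kappa\eta)}{20},\quad m_0=\lceil k^{\eta/4}\rceil,\quad m_1=\lceil k^{1-u}\rceil.$$
Since $u<1/2$, we have $m_0<m_1$ for large $k$. Define
$$p_j=\begin{cases}0,&j\le m_0,\\2h,&m_0<j\le m_1,\\-2(2+h),&m_1<j\le k,\end{cases}\qquad M_n(\theta)=\prod_{j\le n}\frac{e^{p_j\ell_j(\theta)}}{\mathbb E[e^{p_j\ell_j(\theta)}\mid\mathcal F_{j-1}]}.$$
Here $\ell_j=\log|F_j/F_{j-1}|$, as in Appendix B. Each $M_n(\theta)$ is a martingale in $n$ with mean one.

Put $R_j=\max(1,j/m_1)^{2+2h}$. Then $R_k\sim k^d$. Also $R_j\le j^d$ for $j\le k$, because $j/m_1\le j^u$. Let $\mathcal G_n(\theta)$ be the event that, for all $m_0\le j\le n$,
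$$k^{-\epsilon}\le\frac{|F_j(e^{i\theta})|R_j}{(j/m_0)^h}\le k^\epsilon,\qquad M_j(\theta)\le k^\epsilon j^{h^2}R_j^2,\qquad \psi_j'(\theta)\ge k^{-\epsilon}jR_j.\tag{7}$$
We will show that $Z=\int_1^2M_k(\theta)\mathbb I[\mathcal G_k(\theta)]\,d\theta$ tends to $1$ in probability.

**Step 2: first moment.** Let $\mathbb P_\theta$ have density $M_k(\theta)$ with respect to $\mathbb P$. All estimates in this step are uniform in $\theta\in[1,2]$.

Under $\mathbb P_\theta$, Lemma B.1 shows that $\ell_j$ has conditional variance $O(1/j)$ and conditional mean
$$\frac{p_j}{2j}+\frac{g_j(\psi_{j-1})+\frac12p_j\cos2\psi_{j-1}}j+O(j^{-3/2}).$$
By Doob's inequality, the maximum of the martingale part of $\sum_j\ell_j$ is $O(\sqrt{\log k})$ in probability.

The middle term oscillates with frequencies $\theta$, $\theta+\pi$ and $2\theta$, all bounded away from $2\pi\mathbb Z$. For any $\epsilon'>0$, the indices up to $k^{\epsilon'}$ contribute $O(\epsilon'\log k)$ to its partial sums. By Lemma B.2, the later indices contribute $o(1)$ outside a negligible event. That event is also negligible under $\mathbb P_\theta$.

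The same argument applies to $\log M_n$, since $p_j$ is constant on three intervals. Hence, uniformly in $n\le k$ and in $\mathbb P_\theta$-probability,
$$\log|F_n|=\sum_{j\le n}\frac{p_j}{2j}+o(\log k),\qquad \log M_n=\sum_{j\le n}\frac{p_j^2}{4j}+o(\log k).$$
These give the first two conditions of (7).

Lemma B.1 and Doob's inequality also give $\prod_{j\le n}(1-\alpha_j^2)=k^{o(1)}/n$ uniformly. In formula (12) for $\psi_j'$, keep only the indices in $[j_1/2,j_1]$, where $j_1=\min(j,m_1)$. This yields
$$\psi_j'\ge k^{-o(1)}\,j_1\,(j/j_1)^{4+2h}\,(j_1/j)=k^{-o(1)}jR_j.$$
Thus $\mathbb P_\theta(\mathcal G_k(\theta))\to1$, and $\mathbb EZ\to1$.

**Step 3: decorrelation.** Let $\theta,\vartheta\in[1,2]$ and $m_0\le n\le k$. Suppose that $n|\theta-\vartheta|\ge k^\epsilon$ or $n=k$. By Lemma B.1,
$$\frac{M_k(\theta)M_k(\vartheta)}{M_n(\theta)M_n(\vartheta)}=\tilde M\exp\Big(\sum_{n<j\le k}\Big[\frac{p_j^2}{j}\cos\psi_{j-1}(\theta)\cos\psi_{j-1}(\vartheta)+O(j^{-3/2})\Big]\Big),$$
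where $\tilde M\ge0$ and $\mathbb E[\tilde M\mid\mathcal F_n]=1$. By Lemma B.2 with frequencies $\theta\pm\vartheta$, the exponent is $o(1)$ outside a negligible event. So, uniformly over $\mathcal B\in\mathcal F_n$,
$$\mathbb E[M_k(\theta)M_k(\vartheta);\mathcal B]\le(1+o(1))\,\mathbb E[M_n(\theta)M_n(\vartheta);\mathcal B]+O(1/k).\tag{8}$$

**Step 4: second moment.** Let $n_l=\min(k,2^lm_0)$ and $r_l=k^\epsilon/n_l$. Since $M_{m_0}=1$, inequality (8) shows that pairs with $|\theta-\vartheta|\ge r_0$ contribute at most $1+o(1)$ to $\mathbb EZ^2$.

Assign every other pair to the least $l\ge1$ for which $|\theta-\vartheta|\ge r_l$ or $n_l=k$. There are $O(\log k)$ classes, and pairs in class $l$ satisfy $|\theta-\vartheta|\le2r_l$. For this class, apply (8) with $n=n_l$ and $\mathcal B=\mathcal G_n(\vartheta)$.

On this event, (7) bounds the martingale by the derivative of the phase:
$$M_n(\vartheta)\le k^{2\epsilon}n^{h^2+d-1}\psi_n'(\vartheta)\le k^{2\epsilon-\kappa\eta/4}\psi_n'(\vartheta).$$
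This is where the condition $h^2+d<1$ is used. Since $\psi_n'>0$, integrating over $\vartheta$ bounds the contribution of class $l$ by
$$2k^{2\epsilon-\kappa\eta/4}\int_1^2\mathbb E\big[M_n(\theta)\big(\psi_n(\theta+2r_l)-\psi_n(\theta-2r_l)\big)\big]\,d\theta+O(1/k).$$
By the last claim of Lemma B.2, the phase difference is $O(k^\epsilon)$ outside a negligible event. It is always at most $2\pi(k+1)$. All classes together therefore contribute $O(k^{3\epsilon-\kappa\eta/4}\log k)+o(1)=o(1)$. Hence $\mathbb EZ^2\le1+o(1)$, and $Z\to1$ in probability.

**Step 5: conclusion.** On $\mathcal G_k(\theta)$ we have $M_k(\theta)\le k^{h^2+2d+\epsilon}$. So w.h.p. these angles have measure at least $\frac12k^{-h^2-2d-\epsilon}$. At each of them, $|F|\lesssim k^{h-d+\epsilon}$ and
$$|F'|\ge|F|\,|\partial_\theta\arg F|=\tfrac12|F|\,|\psi_k'-k-1|\gtrsim k^{1+h-\eta/4-2\epsilon}.\qquad∎$$

### A.4 Proof of Lemma 4.3

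Put $\delta=k^{-1-d}$ and $\Delta=\delta\log^2k$, so that $k\Delta\to0$. Call a zero $w_*$ of $F$ *steep* if
$$|w_*|\le1+2\Delta\quad\text{and}\quad\max_{|w-w_*|\le\Delta}|F(w)|\ge\sigma.$$

**Step 1: slow poles lie near steep zeros.** Let $\gamma$ be regular, and let $\lambda$ be an eigenvalue with $|\lambda|>1-\delta$. By (1),
$$F(\lambda)\overline{F(1/\bar\lambda)}=-\sigma^2.$$
Label the points $\lambda$ and $1/\bar\lambda$ as $w_1,w_2$ so that $|F(w_1)|\ge\sigma$. Then $|w_1-w_2|\le3\delta$ and $F(w_2)/F(w_1)<0$.

Suppose $F$ had no zero within $\Delta$ of $w_1$. On that disc, $\log(F/F(w_1))$ would be analytic, vanish at $w_1$, and have real part at most $4\log k$. The Borel–Carathéodory inequality would bound its modulus at $w_2$ by $24\delta\log k/(\Delta-3\delta)=o(1)$. But its imaginary part there is an odd multiple of $\pi$, a contradiction.

So $\lambda$ lies within $2\Delta$ of a steep zero. By Lemma 4.1(1),
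$$N(\delta)\lesssim\log k\cdot\#\{\text{steep zeros}\}.\tag{9}$$

To count steep zeros, we use the monic reversals $F_j^*(w)=w^jF_j(1/w)$. Multiplication of two monic real polynomials has Jacobian equal, in absolute value, to their resultant. The area formula then expresses an expected number of roots as an integral over a uniformly distributed stable cofactor.

**Step 2: real zeros.** The expected number of real roots $\zeta$ of $F^*$ with $|\zeta|\ge1-2\Delta$ is
$$\frac{\operatorname{vol}\mathcal S_{k-1}}{\operatorname{vol}\mathcal S_k}\int_{1-2\Delta\le|\zeta|<1}\mathbb E|F_{k-1}^*(\zeta)|\,d\zeta.$$
Since $F_{k-1}^*/F_{k-1}$ is a Blaschke product, $|F_{k-1}^*|\le F_{k-1}$ on $[-1,1]$. By (4) and (5), $\mathbb EF_{k-1}$ has nonnegative coefficients. Their sum is $\prod_{j<k}(1-\mathbb E\alpha_j)=O(\sqrt k)$. The expected number is thus $O(k\Delta)=o(1)$, so w.h.p. no steep zero is real.

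**Step 3: non-real zeros.** Write $F=(1-\zeta w)(1-\bar\zeta w)G$, where $\zeta=|\zeta|e^{i\theta}$ and $0<\theta<\pi$. The coefficients of the quadratic have volume element $4\operatorname{Im}\zeta\,d^2\zeta$, and the resultant is $|G^*(\zeta)|^2$. The expected number of steep conjugate pairs is therefore
$$\frac{\operatorname{vol}\mathcal S_{k-2}}{\operatorname{vol}\mathcal S_k}\int4\operatorname{Im}\zeta\;\mathbb E\big[|G^*(\zeta)|^2;\ 1/\bar\zeta\text{ is steep}\big]\,d^2\zeta,$$
where $G$ is distributed as $F_{k-2}$. Only $1-2\Delta\le|\zeta|<1$ contributes.

Let $S(\theta)=\max_{|w-e^{i\theta}|\le1/k}|G(w)|$ and $W(\theta)=|\sin\theta|+1/k$. Then $|G^*(\zeta)|\le S(\theta)$. Within $\Delta$ of $1/\bar\zeta$, the quadratic factor has modulus at most $2\Delta W(\theta)$. Steepness therefore forces $2\Delta WS/\sigma\ge1$. With $p=2+2h\in[2,4)$, the expected number is
$$\lesssim k\Delta(\Delta/\sigma)^{2h}\,\mathbb E\int_0^{2\pi}W^{p-1}S^p\,d\theta.\tag{10}$$

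To remove the maximum in $S$, consider the subharmonic function
$$U(w)=|1-(1-6/k)w^2|^{p-1}|G(w)|^p.$$
Within $2/k$ of $e^{i\theta}$, its first factor is comparable to $W(\theta)^{p-1}$. By the sub-mean value inequality,
$$\int W^{p-1}S^p\,d\theta\lesssim k\int_{||w|-1|\le2/k}U\,d^2w\lesssim\int U(e^{i\theta})\,d\theta.$$
For the last step, both $U(w)$ and $|w|^{pk-2}U(1/w)$ are subharmonic. The mean of $U$ at radius $r$ is therefore at most $\max(1,r)^{pk}$ times its mean at radius $1$.

By Lemma B.3(3), the expectation in (10) is at most $k^{p^2/4+o(1)}\int W^{p-1-p^2/4}d\theta$. This integral is bounded because $p<4$. So (10) is at most $k$ to the power
$$1-(1+d)(1+2h)+2h\nu+(1+h)^2+o(1)=1-d-h^2+o(1).$$
Markov's inequality and (9) finish the proof. ∎

### A.5 Proof of Theorem 4.4

Write $d=x-1$ and $h=d-\nu$. In the range $x>1+\max(\nu,0)$, both are positive and $h^2+d$ is increasing in $x$. It equals $1$ at $x=x_*$, where $h,d\in(0,1)$.

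**Part 2.** For small $\eta$, apply Lemma 4.2 with parameters $(h+3\eta,d+5\eta,\eta)$. On the resulting set,
$$|F|\le k^{-\nu-\eta}\le\sigma,\qquad |F'|\ge k^{1+h+2\eta}\ge k^{\eta}k^x\sigma.$$
Lemma 4.1(3) gives $D(k^x)\ge k^{-h^2-2d-O(\eta)}$ w.h.p.

For the upper bound, take $\delta=k^{-x+\eta}$. Lemma 4.3 gives $\delta N(\delta)\le k^{-h^2-2d+O(\eta)}=o(1)$ w.h.p. Lemma 4.1(2) then gives $D(k^x)\le k^{-h^2-2d+O(\eta)}$. Let $\eta\downarrow0$.

**Parts 1 and 3.** For any $x'$ slightly larger than $x_*$, Lemma 4.3 gives $N(k^{-x'})=0$ w.h.p. Hence $1-\rho\ge k^{-x'}$. Choosing $x'<(x+x_*)/2$ in Lemma 4.1(2) proves part 3.

Conversely, let $1+\max(\nu,0)<x''<x<x_*$. If $1-\rho\ge k^{-x''}$ and $\gamma$ is regular, Lemma 4.1(2) makes $D(k^x)$ smaller than every power of $k$. By part 2, this event has probability tending to zero. ∎

### A.6 Proof of Corollary 5.1

**Part 1.** Lemma B.3(1) and (13) give $V_0\doteq k$. Also, $\log V_\infty$ is the mean of $\log(\sigma^2+|F|^2)$ over the circle. So Lemma B.3(2) gives $1+\sigma^2\le V_\infty\le k^{o(1)}$.

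For a centered predictor $\hat z$ that is jointly Gaussian with $z_t$,
$$\mathbb E_\gamma[z_t\operatorname{sgn}\hat z]=\sqrt{2/\pi}\,\operatorname{Cov}(z_t,\hat z)/\sqrt{\operatorname{Var}\hat z}.\tag{11}$$
Up to the factor $\sqrt{2/\pi}$, the oracle earns $\sqrt{V_0-1}$, and the best predictor from $s$ measurements earns $\sqrt{V_0-V_s}$. Taking $s=\infty$ proves part 1. It also follows that this predictor has excess regret $\doteq k^{-1/2}D(s)$.

**Part 2.** Let $s=k^x$ with $0<x<1$. Revealing the last $s$ latent states can only improve the prediction. So (13) and Lemma B.3(1) give $V_s\ge k^{1-x-o(1)}$.

For the upper bound, fix $0<\eta<x$ and put $m=\lfloor k^{x-\eta}\rfloor$ and $r=1-1/m$. Let $Q_m$ be the real polynomial of degree at most $m$, with no zeros in the closed disc and $Q_m(0)>0$, such that $|Q_m|^2=1+|F_m|^2$ on the circle. Then $|Q_m|\ge1$ in the disc, and $Q_m(0)\doteq1$ by Lemma B.3(2).

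Let $q$ be the Taylor polynomial of $1/Q_m(rw)$ of degree $s-m$. Its error on the circle is at most $mr^{s-m}$. By (6), $|Q_m(rw)|\ge|Q_m(w)|/2$ there. W.h.p. $\|F_m\|_\infty\le m^2$, and so $|q|\le2$ and $|qF_m|\le3$. Taking $A=Q_m(0)qF_m$ in (2) gives
$$V_s\le Q_m(0)^2\big(9+4\sigma^2\|F_m/F\|_2^2\big)\doteq k/m.$$
Letting $\eta\downarrow0$ proves $D(s)\doteq k^{1-x}$. The range $1<x<\varphi$ is Theorem 4.4, and $x=1$ follows by monotonicity.

**Part 3.** Whiten the regressors. The population coefficient $\theta$ then has $\|\theta\|^2=V_0-V_s\doteq k$. The least-squares error $e$ is rotation invariant, and $\|e\|^2/V_s$ is a ratio $\chi_s^2/\chi_{T-s+1}^2$ of independent chi-squares. Hence $\|e\|^2\doteq V_ss/T$ and $\|e\|/\|\theta\|\to0$. Moreover, $e$ is asymptotically orthogonal to $\theta$.

By (11), estimation multiplies the mean reward by the cosine of the angle between $\theta$ and $\theta+e$. The additional loss is therefore
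$$\doteq\|e\|^2/\|\theta\|\doteq k^{-1/2}(1+D(s))\,s/T.$$
Adding the loss from the finite window proves the formula. The two terms balance when $1-x^2=x-\tau$. The positive solution is less than $\varphi$ exactly when $\tau<2\varphi$. ∎

## B Auxiliary Theorems and Lemmas

Let $\mathcal F_j=\sigma(\alpha_1,\dots,\alpha_j)$. Define the Prüfer phase
$$\psi_j(\theta)=(j+1)\theta-2\operatorname{Im}\log F_j(e^{i\theta}),$$
using the branch with $\log F_j(0)=0$. On the circle, (4) becomes
$$F_j=F_{j-1}(1-\alpha_je^{i\psi_{j-1}}),\qquad \psi_j=\psi_{j-1}+\theta-2\operatorname{Im}\log(1-\alpha_je^{i\psi_{j-1}}).$$
Put $\ell_j(\theta)=\log|1-\alpha_je^{i\psi_{j-1}(\theta)}|$. Differentiating gives $\psi_j'=1+(1-\alpha_j^2)e^{-2\ell_j}\psi_{j-1}'$, and hence
$$\psi_j'(\theta)=\sum_{n=0}^j\frac{|F_n(e^{i\theta})|^2}{|F_j(e^{i\theta})|^2}\prod_{n<l\le j}(1-\alpha_l^2)>0.\tag{12}$$
We also use the classical Levinson identity, valid for $0\le m\le k$:
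$$\operatorname{Var}_\gamma(z_t\mid z_{t-m},\dots,z_{t-1})=\sigma^2\|F_m/F\|_2^2=\sigma^2\prod_{m<j\le k}(1-\alpha_j^2)^{-1}.\tag{13}$$

**Lemma B.1.** (One Step) Let $g_j(\psi)=\mathbb I[j\text{ even}]\cos\psi-\frac12\cos2\psi$. Write $\psi=\psi_{j-1}(\theta)$ and $\hat\psi=\psi_{j-1}(\vartheta)$. For bounded $p,\hat p$ and all large $j$, or all $j\ge1$ if $p,\hat p\ge0$,
$$\log\mathbb E\big[e^{p\ell_j(\theta)+\hat p\ell_j(\vartheta)}\mid\mathcal F_{j-1}\big]=\frac{p\,g_j(\psi)+\hat p\,g_j(\hat\psi)+\frac12(p\cos\psi+\hat p\cos\hat\psi)^2}{j}+O(j^{-3/2}).$$
If the conditional law of $\alpha_j$ is tilted by $e^{p\ell_j(\theta)}$, then:

- $\ell_j(\theta)$ has mean $(g_j(\psi)+p\cos^2\psi)/j+O(j^{-3/2})$ and variance $O(1/j)$;
- $\log(1-\alpha_j^2)$ has mean $-1/j+O(j^{-3/2})$ and variance $O(j^{-2})$.

*Proof.* By Lemma 3.4, the range $|\alpha_j|>1/2$ contributes an exponentially small amount to each expectation. Elsewhere,
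$$\ell_j(\theta)=-\alpha_j\cos\psi-\tfrac12\alpha_j^2\cos2\psi+O(|\alpha_j|^3).$$
Expand the exponentials and use (5). ∎

Call an event *negligible* if its probability is $O(k^{-c})$ for every $c$, uniformly in the angles and indices involved. By Cauchy–Schwarz, a variable with second moment $k^{O(1)}$ has expectation $O(k^{-c})$ on such an event, for every $c$. The expression in Lemma B.1 is $O(1/j)$, so this applies to $|F_k|^p$, to $M_n(\theta)$ and to $M_k(\theta)M_k(\vartheta)$.

**Lemma B.2.** (Phase Averaging) Fix $\epsilon>0$ and integers $n_1,n_2,n_3$. Put
$$\chi_j=n_1\psi_j(\theta)+n_2\psi_j(\vartheta)+n_3\pi j,\qquad \omega=n_1\theta+n_2\vartheta+n_3\pi,$$
$$Y_m=\max_{m\le n\le k}\Big|\sum_{m<j\le n}\frac{e^{i\chi_{j-1}}}{j}\Big|.$$
For every fixed $p\ge2$ and all $1\le m\le k$,
$$(\mathbb EY_m^p)^{1/p}\lesssim\frac1{m|1-e^{i\omega}|}.$$
In particular, if $m|1-e^{i\omega}|\gtrsim k^\epsilon$, then $Y_m\le k^{-\epsilon/2}$ outside a negligible event. Also, for each $n\le k$, $|\psi_n(\theta)-(n+1)\theta|\le k^\epsilon$ outside a negligible event.

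*Proof.* The phase recursion gives
$$(e^{i\omega}-1)e^{i\chi_{j-1}}=(e^{i\chi_j}-e^{i\chi_{j-1}})+\alpha_jX_j+O(\alpha_j^2),$$
with $X_j$ bounded and $\mathcal F_{j-1}$-measurable. Divide by $j$ and sum.

The first term contributes at most $2/m$, by summation by parts. By Burkholder's inequality, the maximum of the martingale $\sum_j(\alpha_j-\mathbb E\alpha_j)X_j/j$ has $L^p$ norm $\lesssim(\sum_{j>m}j^{-3})^{1/2}\lesssim1/m$. The remaining terms have total $L^p$ norm $\lesssim\sum_{j>m}j^{-2}\lesssim1/m$.

Similarly, $\psi_n-(n+1)\theta=\sum_{j\le n}(2\alpha_j\sin\psi_{j-1}+O(\alpha_j^2))$ has $L^p$ norm $O(\log k)$. Markov's inequality with large $p$ gives both probability bounds. ∎

**Lemma B.3.** (Size of $F$) Let $W(\theta)=|\sin\theta|+1/k$.

1. $\max_{1\le n\le k}\big|\log n+\sum_{j\le n}\log(1-\alpha_j^2)\big|$ is bounded in probability.
2. For $m\le k$, $\mathbb E\int_0^{2\pi}\big|\log|F_m(e^{i\theta})|\big|\,d\theta\lesssim\sqrt{\log k}$.
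3. For fixed $p\ge2$, uniformly in $\theta$, $\mathbb E|F_k(e^{i\theta})|^p\le k^{o(1)}(k/W(\theta))^{p^2/4}$.
4. W.h.p., $\gamma$ is regular.

*Proof.* Part 1 follows from Lemma B.1 and Doob's inequality.

For part 2, the martingale part of $\sum_{j\le m}\ell_j$ has variance $O(\log k)$. The drift oscillates with frequencies $\theta$, $\theta+\pi$ and $2\theta$, each satisfying $|1-e^{i\omega}|\ge|\sin\theta|$. Bound its first $\lceil1/|\sin\theta|\rceil$ terms absolutely, and the rest by Lemma B.2. Its expected modulus is then $O(1+\log(1/|\sin\theta|))$, which is integrable.

For part 3, let $\Lambda_j=\log\mathbb E[e^{p\ell_j}\mid\mathcal F_{j-1}]$. Then $|F_k|^p$ is $\exp(\sum_j\Lambda_j)$ times a nonnegative variable of mean one. With $c=\cos\psi_{j-1}$, Lemma B.1 gives
$$j\Lambda_j=p\,\mathbb I[j\text{ even}]\,c+\big(\tfrac{p^2}2-p\big)c^2+\tfrac p2+O(j^{-1/2})\le\tfrac{p^2}2+(-1)^j\tfrac p2+O(j^{-1/2}).$$
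Take $m=\min(k,\lceil k^\epsilon/|\sin\theta|\rceil)\lesssim k^\epsilon/W(\theta)$. The inequality gives $\sum_{j\le m}\Lambda_j\le\frac{p^2}2\log m+O(1)$. The equality and Lemma B.2 give $\sum_{j>m}\Lambda_j=\frac{p^2}4\log(k/m)+O(1)$ outside a negligible event. Hence $\mathbb E|F_k|^p\lesssim(km)^{p^2/4}$, and $\epsilon$ is arbitrary.

For part 4, taking $p=2$ gives $\mathbb E\|F\|_2^2\le k^{1+o(1)}$, and $\|F\|_\infty^2\le(k+1)\|F\|_2^2$. Finally, part 1 and (13) give $V_0=1+\sigma^2k^{1+o(1)}\le k^4$ w.h.p. ∎
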